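# Exact Distance Contraction under the Convex Polyak–Łojasiewicz Inequality: Limits of Monotone Baselines for Learning to Optimize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Manchester and Furieri parametrize regular linearly convergent algorithms around a baseline that contracts the distance to the solution set at every step. The contraction factor sets the rate that their theorem certifies. We determine this factor exactly for convex functions satisfying the Polyak–Łojasiewicz (PL) inequality, in Euclidean spaces of dimension at least two. The result covers the relaxed proximal point method and, for smooth functions, gradient descent with any step size. It follows from necessary and sufficient interpolation conditions for convex PL functions, and the extremal instances are built on a cycloid. On smooth convex PL functions with condition number $\kappa$, the best factor that any deterministic step can guarantee from one gradient call at the current point is $1-1/\kappa+O(\kappa^{-3/2})$. This is half the progress available under strong convexity. For the proximal point method, the exact factor is not a semialgebraic function of the step size, so no finite semidefinite program with polynomial dependence on the step size computes it. Over many steps this method recovers the strongly convex rate, and the best constant valid for all step sizes and dimensions is $\sqrt2$.

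## 1 Introduction

Learned optimizers are easier to trust when their guarantees do not depend on the outcome of training. Martin, Manchester and Furieri [1] obtain such guarantees by adding exponentially decaying terms to a classical baseline. Their completeness theorem assumes that each baseline step multiplies the distance to the solution set by at most $\gamma<1$. It then describes the regular algorithms with rate $\gamma$. The smallest admissible $\gamma$ therefore determines how much the theorem can deliver.

For strongly convex objectives this number is classical. The Polyak–Łojasiewicz (PL) inequality [2] is a weaker assumption that allows non-unique minimizers. For convex PL functions with constant $\mu$, Corollary 3 of [1] uses the factor $(1+c\mu)^{-1/2}$ for the proximal point method with step $c$, drawing on Liao, Ding and Zheng [3]. Under strong convexity the factor is $(1+c\mu)^{-1}$, which is twice as good in the exponent.

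Results on objective values suggest that this gap could be closed. Chen, Chewi, Salim and Wibisono [4] showed that, under the PL inequality, the proximal point method reduces the objective gap at the strongly convex rate. Exact objective-value rates for proximal gradient descent appear in [5]. Sharp factors for relaxed proximal steps on monotone operators are studied in [6]. None of these gives the worst-case contraction of the distance on convex PL functions.

The usual tools for such questions are performance estimation [7, 8] and integral quadratic constraints [9]. An exact analysis requires interpolation conditions, which describe the data that a function in the class can generate. Analyses of PL functions have relied on necessary conditions [10], later strengthened by Rubbens, Hendrickx and Taylor [11]. To our knowledge, exact conditions were not known.

*Contributions:* First, we give exact interpolation conditions for convex PL functions with a prescribed solution set. Second, we compute the worst-case one-step contraction of the distance for relaxed proximal steps and for gradient steps. The factor in [1, Corollary 3] turns out to be sharp to first order as $c\mu\to0$, and we obtain the best factor over all deterministic steps that make one oracle call at the current point. Third, we prove that the exact factor of the proximal point method is not semialgebraic in $c\mu$. Finally, we find the sharp uniform constant with which this method attains the strongly convex rate over many steps.

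*Notation:* All norms are Euclidean, and $t_+=\max\{t,0\}$. We write $\mathcal X^\star$ for the set of minimizers of $F$, $F^\star$ for its minimum, and $\delta(x)=\operatorname{dist}(x,\mathcal X^\star)$. The proximal point $\operatorname{prox}_{cF}(x)$ is the minimizer of $F(y)+|y-x|^2/(2c)$. The minimum value is the Moreau envelope $F_c(x)$.

## 2 Problem formulation

Let $\mathcal F^{\infty,\mu}_{cPL}$ be the class of proper, lower semicontinuous, convex functions on $\mathbb R^d$ that have a minimizer and satisfy

$$|g|^2\ge 2\mu\,(F(a)-F^\star)\qquad\text{whenever } g\in\partial F(a). \tag{1}$$

Let $\mathcal F^{\beta,\mu}_{cPL}$ consist of its $\beta$-smooth members, with $\kappa=\beta/\mu>1$. For $h\in\mathbb R$, we consider the baselines

$$\pi_h(x)=x+h\,(\operatorname{prox}_{cF}(x)-x)\quad\text{on }\mathcal F^{\infty,\mu}_{cPL},\qquad \pi_h(x)=x-\frac h\beta\nabla F(x)\quad\text{on }\mathcal F^{\beta,\mu}_{cPL}. \tag{2}$$

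The two settings are equivalent. The $\beta$-smooth convex functions are exactly the envelopes $F=\Psi_{1/\beta}$ of proper, lower semicontinuous, convex functions $\Psi$ [12, Theorem 18.15]. The functions $F$ and $\Psi$ have the same minimizers and minimum. With $g=\nabla F(x)$ and $a=x-g/\beta$, we have

$$a=\operatorname{prox}_{\Psi/\beta}(x),\qquad g\in\partial\Psi(a),\qquad F(x)=\Psi(a)+\frac{|g|^2}{2\beta}.$$

Every subgradient pair $(a,g)$ of $\Psi$ arises in this way. Hence $F$ satisfies (1) with constant $\mu$ if and only if $\Psi$ does so with constant $\mu\beta/(\beta-\mu)$. Both settings are governed by one parameter:

$$q=c\mu\quad\text{for proximal steps},\qquad q=\frac1{\kappa-1}\quad\text{for gradient steps}.$$

All proofs are written for proximal steps. After rescaling $F$, we take $\mu=1$ and $c=q$. Unless stated otherwise, $F^\star=0$.

**Definition 1.** The *contraction factor* $\Gamma(q,h)$ is the supremum of $\delta(\pi_h(x))/\delta(x)$ over all dimensions, all $F$ in the class, and all $x\notin\mathcal X^\star$.

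For $h\neq0$, the baseline $\pi_h$ is monotonically linearly convergent with rate $\gamma\in(0,1)$, as required by [1, Theorem 2], exactly when $\gamma\ge\Gamma(q,h)$. We study the following question.

*What is $\Gamma(q,h)$, and can another use of the same oracle call do better?*

One further normalization is useful. The substitution $F\mapsto\lambda^{-2}F(\lambda\,\cdot)$ preserves the class and the step size. After this substitution and a translation, any step from $x\notin\mathcal X^\star$ has the form

$$x=qn,\quad \operatorname{prox}_{qF}(x)=0,\quad \pi_h(x)=(1-h)qn,\quad n\in\partial F(0),\quad |n|=1,\quad F(0)=\frac{r^2}2. \tag{3}$$

Here $r\in[0,1]$ by (1).

## 3 An exact characterization of distance contraction

We first describe the data that a convex PL function can generate. In addition to inequalities between the data points, the description requires a curve from each point to the solution set.

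**Theorem 1.** *Let $Z\subseteq\mathbb R^d$ be nonempty, closed and convex. Let $(a_i,g_i,r_i)$, $i\in I$, be finitely many triples with $r_i\ge0$, and set*

$$\ell_i(y)=\frac{r_i^2}{2}+\langle g_i,y-a_i\rangle .$$

*The following statements are equivalent.*

1. *Some $F\in\mathcal F^{\infty,1}_{cPL}$ satisfies $F^\star=0$, $\mathcal X^\star=Z$, $F(a_i)=r_i^2/2$ and $g_i\in\partial F(a_i)$ for all $i$.*
2. *Every $\ell_j$ is nonpositive on $Z$. Moreover, for each $i$ there is a $1$-Lipschitz curve $\zeta_i:[0,r_i]\to\mathbb R^d$ with $\zeta_i(0)\in Z$, $\zeta_i(r_i)=a_i$, and*

$$\ell_j(\zeta_i(s))\le\frac{s^2}2\qquad\text{for all } j\in I,\ s\in[0,r_i]. \tag{4}$$

The proof is in Appendix A. Necessity is the known length estimate for subgradient curves [13]. For sufficiency we use a convex envelope, as is standard in interpolation theory. The new observation is that the envelope of the values $s^2/2$ along any such curves satisfies (1), with no loss in the constant. The change of variables in Section 2 transfers the theorem to smooth functions.

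With a single data point, the curves can be optimized explicitly. For $r\in[0,1]$ and $\varphi\in[0,\pi]$, define

$$J(r,\varphi)=\int_0^r\cos\big((\varphi-\arccos s)_+\big)\,ds. \tag{5}$$

Then $J(r,\varphi)=r$ when $r\le\cos\varphi$. When $\alpha=\arccos r\le\varphi\le\pi/2$, integration gives

$$J(r,\varphi)=\frac{3\cos\varphi+\cos(\varphi-2\alpha)}4+\frac{\varphi-\alpha}2\sin\varphi .$$

In particular, $J(1,\varphi)=\cos\varphi+\frac\varphi2\sin\varphi$ for $\varphi\le\pi/2$.

**Lemma 1.** *Let $n,e\in\mathbb R^d$, $d\ge2$, be unit vectors at angle $\varphi$, and let $r\in[0,1]$. Among the $1$-Lipschitz curves $\zeta$ on $[0,r]$ satisfying*

$$\zeta(r)=0,\qquad \frac{r^2}2+\langle n,\zeta(s)\rangle\le\frac{s^2}2\quad\text{for all } s, \tag{6}$$

*the maximum of $-\langle e,\zeta(0)\rangle$ is $J(r,\varphi)$. It is attained by the planar unit-speed curve whose tangent is rotated from $n$ towards $e$ by the angle $\min\{\varphi,\arccos s\}$.*

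For $s>\cos\varphi$, the extremal curve has tangent $(s,\sqrt{1-s^2})$, so its height is quadratic in arc length. This is Huygens' tautochrone, an arc of a cycloid. For $s<\cos\varphi$, the curve is straight.

Now let $n=(1,0)$ and $e_\varphi=(\cos\varphi,\sin\varphi)$, and define

$$W(r,\varphi)=\Big\{y\in\mathbb R^2:\ \langle n,y\rangle\le-\frac{r^2}2,\ \ \langle e_\varphi,y\rangle\le-J(r,\varphi)\Big\}.$$

This set contains the endpoint $\zeta(0)$ of the extremal curve. We can now state the exact factor.

**Theorem 2.** *For all $q>0$ and $h\in\mathbb R$,*

$$\Gamma(q,h)=\sup_{0\le r\le1,\ 0\le\varphi\le\pi}\ \frac{J(r,\varphi)+(1-h)q\cos\varphi}{\operatorname{dist}(qn,W(r,\varphi))}. \tag{7}$$

*The worst case has this value in every fixed dimension $d\ge2$.*

Lemma 1 and Theorem 2 are proved in Appendix B. The rest of this section develops their consequences for the two classes.

### 3.1 Results for smooth optimization

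On strongly convex functions, gradient descent with step $h/\beta$ has factor $1-h/\kappa$ for $0<h\le2\kappa/(\kappa+1)$. Under the PL inequality, half of this progress is lost.

**Corollary 1.** *For $q\in(0,1)$ and $h\in[0,2]$,*

$$1-\frac{q\,(h+\sqrt q)}{1-\sqrt q}\ \le\ \Gamma(q,h)^2\ \le\ 1-\frac{hq\,(2-h)}{2-h+q}. \tag{8}$$

*The lower bound holds on a planar instance with a unique minimizer. In particular, for fixed $h\in(0,2)$, gradient descent has factor $1-\frac h{2\kappa}+O(\kappa^{-3/2})$ on $\mathcal F^{\beta,\mu}_{cPL}$.*

**Proof.** In the normalization (3), every minimizer $z$ satisfies $\langle n,z\rangle\le-r^2/2$. Therefore

$$|x-z|^2-|\pi_h(x)-z|^2=-2hq\langle n,z\rangle+h(2-h)q^2\ \ge\ hqr^2+h(2-h)q^2. \tag{9}$$

Theorem 1 gives $\delta(0)\le r$, so $\delta(x)\le r+q$. Take $z$ to be the minimizer nearest to $x$. For $h\in(0,2)$, the Cauchy–Schwarz inequality gives

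$$(r+q)^2\le\Big(\frac1{hq}+\frac1{h(2-h)}\Big)\big(hqr^2+h(2-h)q^2\big),$$

which proves the upper bound. For $h\in\{0,2\}$, that bound follows directly from (9).

For the lower bound, take the extremal curve with $\varphi=\pi/2$, and let $z=\zeta(0)$. Theorem 1 with $Z=\{z\}$ yields an instance of (3). In this instance $\langle n,z\rangle=-r^2/2$, so (9) is an equality. Also,

$$|x-z|\ge J(r,\pi/2)=\int_0^r\sqrt{1-s^2}\,ds\ge r\sqrt{1-r^2}.$$

Since $h(2-h)\le1$, we obtain $\Gamma(q,h)^2\ge1-(hq+q^2/r^2)/(1-r^2)$. Choose $r^2=\sqrt q$. ∎

This instance is a linear function restricted to the convex hull of a cycloid arc. Its Moreau envelope is the corresponding smooth instance.

**Remark 1.** Smooth convex PL functions satisfy the restricted secant inequality $\langle\nabla F(x),x-z\rangle\ge\frac\mu2\delta(x)^2$, where $z$ is the nearest minimizer. This inclusion is used in [1]. The constant $\frac12$ cannot be increased uniformly in $\kappa$. Indeed, the envelope above has PL constant $1/(1+q)$, and

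$$\frac{\langle\nabla F_q(x),x-z\rangle}{\delta(x)^2}\le\frac{q+r^2/2}{r^2(1-r^2)}\longrightarrow\frac12\qquad(r^2=\sqrt q,\ q\to0).$$

The loss in Corollary 1 cannot be removed by designing or learning a different step. Below, an oracle call at $x$ returns $(F(x),\nabla F(x))$ in the smooth setting. In the nonsmooth setting it returns the proximal point and its objective value. The algorithm knows the class parameters but not $F^\star$.

**Corollary 2.** *Let $d\ge2$. Suppose that a deterministic algorithm computes $x_1$ from $x_0$ and one oracle call at $x_0$. If $\delta(x_1)\le\gamma\,\delta(x_0)$ for every $x_0$ and every $F$ in the class, then*

$$\gamma\ge\inf_{0\le h\le2}\Gamma(q,h).$$

*This infimum equals $1-q+O(q^{3/2})$ as $q\to0$.*

**Proof.** Fix a unit vector $n$ and let $x_0=qn$. Consider all functions in the class with $F(0)=0$ and $n\in\partial F(0)$, leaving $F^\star$ free. They give the same oracle answer, and hence the same $x_1$.

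Let $\Phi(y)$ be the supremum of $\delta(y)/\delta(x_0)$ over these functions. The function $\Phi$ is convex and invariant under reflection across the line $\mathbb Rn$. Thus projecting $x_1$ onto that line does not increase $\Phi$. Write the projection as $(1-h)qn$. By (3) and Theorem 2,

$$\gamma\ge\Phi(x_1)\ge\Phi((1-h)qn)=\Gamma(q,h).$$

Taking $r=0$ and $\varphi\in\{0,\pi\}$ in (7) gives $\Gamma(q,h)\ge|1-h|$. Since $\Gamma(q,0)=1$, values of $h$ outside $[0,2]$ do not lower the infimum. The expansion follows from (8), with $h=2-\sqrt q$ in the upper bound. ∎

Corollary 1 of [1] concerns a larger class. Applied to $\mathcal F^{\beta,\mu}_{cPL}$, it gives a rate $1-\Theta(\kappa^{-2})$. On this subclass the rate can be improved to $1-1/\kappa+O(\kappa^{-3/2})$, and no further with a monotone baseline of the type in Corollary 2. The strongly convex value is $(\kappa-1)/(\kappa+1)=1-2/\kappa+O(\kappa^{-2})$.

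### 3.2 Results for nonsmooth optimization

For the proximal point method, formula (7) becomes more explicit. Define

$$E(r,\varphi)=\frac{J(r,\varphi)\cos\varphi-r^2/2}{\sin\varphi}.$$

**Corollary 3.** *For every $q>0$,*

$$\Gamma(q,1)^{-2}=1+\inf_{0<r\le1,\ 0<\varphi\le\pi/2}\ \frac{q^2+qr^2+E(r,\varphi)^2}{J(r,\varphi)^2}. \tag{10}$$

*Moreover, $\Gamma(q,1)>1/(1+q)$, and*

$$1+q+q^2\ \le\ \Gamma(q,1)^{-2}\ \le\ 1+1.11\,(q+q^2). \tag{11}$$

**Proof.** For $0<\varphi\le\pi/2$, the apex $z$ of the wedge $W$ satisfies $|z|^2=J^2+E^2$. Hence

$$|qn-z|^2=J^2+E^2+qr^2+q^2.$$

Since $z\in W$, formula (7) gives the inequality $\le$ in (10).

For the reverse inequality, Appendix B shows that only pairs with $r>0$ and $\varphi<\pi/2$ are needed when $h=1$. Project $qn$ onto each of the two half-planes defining $W$. The first projection, $-r^2n/2$, lies outside $W$, because $J\ge r\cos\varphi$. The second projection is $y=qn-(J+q\cos\varphi)e_\varphi$. It belongs to $W$ exactly when

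$$J\cos\varphi-q\sin^2\varphi\ge r^2/2. \tag{12}$$

If (12) fails, the point of $W$ nearest to $qn$ is the apex, as required.

If (12) holds, then $\operatorname{dist}(qn,W)/J=1+q\cos\varphi/J$. This quantity is nonincreasing in $\varphi$. Indeed, the integrand in (5), divided by $\cos\varphi$, is either $1/\cos\varphi$ or $s+\sqrt{1-s^2}\tan\varphi$. We may therefore increase $\varphi$ until (12) is an equality, which happens in $(0,\pi/2)$. At that angle $y$ is the apex. This proves (10).

For $r=1$ and small $\varphi>0$, condition (12) holds and $J>\cos\varphi$. Thus $\Gamma(q,1)>1/(1+q)$.

The lower bound in (11) follows from $J\le r\le1$. For the upper bound, note that $E(1,\varphi)$ is positive near $0$ and negative at $\pi/3$. At a zero in between, $J\ge J(1,\pi/3)=\frac12+\frac{\pi\sqrt3}{12}>0.953$, so $J^{-2}<1.11$. ∎

The lower bound in (11) is what one obtains by combining quadratic growth with the PL inequality. The upper bound shows how little room remains beyond that argument. By (8), we also have $\Gamma(q,1)^{-2}=1+q+O(q^{3/2})$. The factor $(1+q)^{-1/2}$ in [1, Corollary 3] is therefore sharp to first order.

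Our next result explains why finitely many algebraic inequalities cannot give the exact answer.

**Theorem 3.** *The function $q\mapsto\Gamma(q,1)$ is not semialgebraic on any half-line $(q_0,\infty)$.*

The proof is in Appendix C. By the Tarski–Seidenberg theorem [14], the value of a finite-dimensional optimization problem is semialgebraic in $q$ whenever its objective and constraints are jointly semialgebraic in $q$ and the variables. This includes every finite semidefinite program whose data are polynomial in $q$. No such performance estimation problem or matrix inequality can return the exact factor for all step sizes, however many auxiliary points it uses.

## 4 Consequences for learning to optimize

For an augmented iteration $x_{t+1}=\pi_h(x_t)+v_t$, the analysis in [1] rests on the inequality $\delta(x_{t+1})\le\gamma\,\delta(x_t)+|v_t|$. Theorem 2 gives the smallest valid $\gamma$. When the objective is fixed, however, the baseline cannot repeat its worst step indefinitely.

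**Theorem 4.** *On $\mathcal F^{\infty,\mu}_{cPL}$, the proximal point iterates satisfy*

$$\delta(x_N)\le\sqrt{\frac{2+q}{1+(1+q)^{2N+1}}}\ \delta(x_0)\le\sqrt2\,(1+q)^{-N}\delta(x_0). \tag{13}$$

*No constant smaller than $\sqrt2$ is valid in the last bound for all $q$, $N$ and dimensions, even for functions with a unique minimizer. The same statements hold for gradient descent with step $1/\beta$ on $\mathcal F^{\beta,\mu}_{cPL}$, with $(1+q)^{-1}=1-1/\kappa$.*

The proof is in Appendix D. The rate $(1+q)^{-1}$ is attained on $\mu|x|^2/2$, so it cannot be improved. For small $q$, requiring monotonicity thus halves the certified exponent, while permitting an overshoot of $\sqrt2$ restores it.

**Remark 2.** The faster rate survives augmentation if one changes the certificate. In normalized units, let $V=\sqrt{2F_q}$. If $a=\operatorname{prox}_{qF}(x)$ and $g=(x-a)/q$, then $V(x)^2=2F(a)+q|g|^2$. It follows that $V$ is $q^{-1/2}$-Lipschitz and that $\delta\le\sqrt{1+q}\,V$. Inequalities (14) in Appendix D give

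$$V(\pi_1(x)+v)\le\frac{V(x)}{1+q}+\frac{|v|}{\sqrt q}.$$

The summation argument in [1, Appendix A] then applies at rate $(1+q)^{-1}$.

**Remark 3.** When the objective changes between iterations, the loss is real. The instance in Corollary 1 can be rotated and rescaled about its unique minimizer, so that $\pi_h$ meets the same configuration at every step. For time-varying convex PL objectives with one common minimizer, the lower bound in (8) therefore also bounds the square of the asymptotic rate of $\pi_h$.

## 5 Conclusion

We have determined the contraction factor that gradient and relaxed proximal baselines can supply to the parametrization of [1] on convex PL functions. For ill-conditioned problems, it gives half the progress available under strong convexity, and no deterministic step based on one oracle call at the current point removes this loss. The exact value comes from an interpolation theorem with curves, and for the proximal point method it is not semialgebraic.

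We have not determined the exact $N$-step factor for fixed $q$ and $N\ge2$. Corollary 2 also does not address baselines that measure distance in an enlarged state space. Theorem 1 applies to any finite set of oracle answers and offers a starting point for both questions.

## Appendix A: Proof of Theorem 1

*Necessity.* Let $a$ be a point with $\partial F(a)\neq\emptyset$ and $F(a)=r^2/2$. If $r=0$, use the constant curve.

Otherwise, by [15, Theorems 3.1 and 3.2], there is a Lipschitz trajectory $y(t)$ starting at $a$ such that $F\circ y$ is locally absolutely continuous and, almost everywhere,

$$-\dot y\in\partial F(y),\qquad \frac{d}{dt}F(y)=-|\dot y|^2.$$

Set $\rho(t)=\sqrt{2F(y(t))}$. While $\rho>0$, inequality (1) gives $|\dot y|\ge\rho$. Consequently,

$$-\dot\rho=\frac{|\dot y|^2}{\rho}\ge|\dot y|\ge\rho .$$

Thus $\rho$ decreases strictly to zero, in finite or infinite time, and $|y(t)-y(t')|\le|\rho(t)-\rho(t')|$.

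Define $\zeta(\rho(t))=y(t)$ on $(0,r]$, and extend $\zeta$ continuously to $0$. This curve is $1$-Lipschitz and satisfies $F(\zeta(s))\le s^2/2$, using lower semicontinuity at $s=0$. In particular, $\zeta(0)\in\mathcal X^\star$. Statement 2 follows because $\ell_j\le F$ for every $j$.

*Sufficiency.* Let

$$A=(Z\times\{0\})\cup\{(\zeta_i(s),s^2/2): i\in I,\ 0\le s\le r_i\}.$$

Let $F$ be the function whose epigraph is the closure of $\operatorname{conv}A+\{0\}\times[0,\infty)$. It is proper, lower semicontinuous, convex and nonnegative, and it vanishes on $Z$.

The hypotheses give $\ell_j\le F$. Hence $r_i^2/2=\ell_i(a_i)\le F(a_i)\le r_i^2/2$. This proves both $F(a_i)=r_i^2/2$ and $g_i\in\partial F(a_i)$.

It remains to verify (1) and identify the minimizers. Regard each point of $Z$ as a curve with parameter $s=0$. A point of $\operatorname{conv}A$ then has the form

$$(x,f)=\sum_k\lambda_k\big(\zeta^k(s_k),s_k^2/2\big).$$

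For $\theta\in[0,1)$, set $x^\theta=\sum_k\lambda_k\zeta^k(\theta s_k)$. Then $x^0\in Z$, and

$$F(x^\theta)\le\theta^2f,\qquad |x-x^\theta|\le(1-\theta)\sum_k\lambda_ks_k\le(1-\theta)\sqrt{2f}.$$

Now let $x$ be any point with $F(x)<\infty$. It is a limit of such points with $\limsup f\le F(x)$. Passing to a convergent subsequence of the associated $x^\theta$, we obtain the same conclusions with $f=F(x)$.

Taking $\theta=0$ gives $\operatorname{dist}(x,Z)\le\sqrt{2F(x)}$, so $\mathcal X^\star=Z$. For $g\in\partial F(x)$, we have

$$(1-\theta^2)F(x)\le\langle g,x-x^\theta\rangle\le(1-\theta)|g|\sqrt{2F(x)}.$$

Dividing by $1-\theta$ and letting $\theta\to1$ gives $|g|^2\ge2F(x)$. ∎

## Appendix B: Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* The case $\varphi=0$ is immediate, so assume $\varphi>0$. Work in a plane containing $n$ and $e$. Let $T(s)$ be the unit vector rotated from $n$ towards $e$ by $\alpha(s)=\min\{\varphi,\arccos s\}$.

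Condition (6) says that

$$\int_s^r\big(\langle n,\zeta'(u)\rangle-u\big)\,du\ge0\qquad\text{for all } s.$$

The curve with $\zeta'=T$ satisfies this condition, since $\langle n,T(s)\rangle\ge s$. It attains the value $J(r,\varphi)$.

For $s<1$, we can write $e=A(s)T(s)-B(s)n$, where

$$A(s)=\frac{\sin\varphi}{\sin\alpha(s)}\ge0,\qquad B(s)=\sin\varphi\cot\alpha(s)-\cos\varphi .$$

The function $B$ is nonnegative, nondecreasing and integrable. Wherever it is positive, $\langle n,T(s)\rangle=s$. Any admissible curve has $\langle T,\zeta'-T\rangle\le0$ almost everywhere. Therefore

$$\int_0^r\langle e,\zeta'-T\rangle\,ds\le-\int_0^rB(s)\big(\langle n,\zeta'(s)\rangle-s\big)\,ds\le0.$$

For the last inequality, write $B(s)=\int_0^\infty\mathbf 1_{\{B(s)>b\}}\,db$. Each set $\{B>b\}$ is empty or a terminal subinterval of $[0,r]$, over which the integral of $\langle n,\zeta'(s)\rangle-s$ is nonnegative. This proves the lemma. ∎

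*Proof of Theorem 2.* We first prove the upper bound. A function on $\mathbb R$ can be extended constantly in a second coordinate, so assume $d\ge2$. Use (3), and write $x^+=\pi_h(x)$. The supremum in (7) is nonnegative, so we may assume $\delta(x^+)>0$.

Let $e$ be the unit vector pointing from the minimizer nearest to $x^+$ towards $x^+$. Let $\varphi$ be its angle with $n$, and set

$$D=\delta(x^+)-(1-h)q\cos\varphi .$$

The subgradient inequality and the projection inequality give

$$\mathcal X^\star\subseteq\{y:\ \langle n,y\rangle\le-r^2/2,\ \langle e,y\rangle\le-D\}.$$

By Theorem 1, a curve satisfying (6) has $\zeta(0)\in\mathcal X^\star$. Lemma 1 therefore gives $D\le J(r,\varphi)$.

If $D\ge0$, continuity provides $r'\in[0,r]$ with $J(r',\varphi)=D$. The inclusion above then implies

$$\delta(x)\ge\operatorname{dist}(qn,W(r',\varphi)),\qquad \delta(x^+)=J(r',\varphi)+(1-h)q\cos\varphi .$$

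If $D<0$, then $\delta(x^+)<(1-h)q\cos\varphi$ and $\delta(x)\ge q=\operatorname{dist}(qn,W(0,\varphi))$. In both cases, $\delta(x^+)/\delta(x)$ is bounded by a term of (7).

When $h=1$, we have $D=\delta(0)>0$, so $r'>0$. Also, $-De\in\mathcal X^\star$ gives $D\cos\varphi\ge r^2/2>0$. This is the restriction used in Corollary 3.

For the lower bound, fix $(r,\varphi)$. Apply Theorem 1 to the single triple $(0,n,r)$, with $Z=W(r,\varphi)$ and the extremal curve of Lemma 1. We obtain a function on $\mathbb R^2$ satisfying (3), with $\mathcal X^\star=W(r,\varphi)$. For this function,

$$\delta(x)=\operatorname{dist}(qn,W(r,\varphi)),\qquad \delta(x^+)\ge J(r,\varphi)+(1-h)q\cos\varphi .$$

Extending it constantly in additional coordinates gives the same ratio in every dimension $d\ge2$. ∎

## Appendix C: Proof of Theorem 3

Let $G(r,\varphi)=(q^2+qr^2+E^2)/J^2$, and let $m(q)$ be its infimum in (10).

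*Location of the minimizers.* We have $m(q)\ge q^2$. Taking $r=1$ and an arbitrarily small fixed $\varphi$ shows that $m(q)/q^2\to1$ as $q\to\infty$.

On the set $\{G\le2q^2\}$, we have $r\ge J\ge1/\sqrt2$ and $E$ is bounded. Since $E\sin\varphi\ge r(\cos^2\varphi-\frac12)$, this set stays away from $\varphi=0$. It is therefore compact, and minimizers exist for large $q$.

Along these minimizers, $J\to1$. We have $J(r,\varphi)\le J(1,\varphi)$, and $J(1,\cdot)$ decreases strictly from $1$. Hence $\varphi\to0$.

Every minimizer satisfies $r\ge\cos\varphi$. Otherwise $J=r$ locally, and increasing $\varphi$ would decrease the positive quantity $E=r(\cos\varphi-r/2)/\sin\varphi$.

Thus, for large $q$, we have $\alpha=\arccos r\le\varphi\le\pi/3$. Differentiation gives

$$\partial_rJ=\cos(\varphi-\alpha)\ge\tfrac12,\qquad \partial_rE=-\sin(\varphi-\alpha).$$

It follows that

$$J^3\,\partial_rG\le2q+2|E|-q^2-E^2\le1+2q-q^2<0\qquad(q\ge3).$$

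Consequently, every minimizer has $r=1$ when $q$ is large.

*Non-semialgebraicity.* Put $y=q+q^2$. For large $y$, the function $m$ becomes

$$M(y)=\min_\varphi\frac{y+E(1,\varphi)^2}{J(1,\varphi)^2}.$$

Suppose that $\Gamma(\cdot,1)$ is semialgebraic on a half-line. Then $M$ is semialgebraic and continuously differentiable for large $y$.

Let $\varphi_y$ be a minimizer, and evaluate $J$ and $E$ at $(1,\varphi_y)$. The affine function $y'\mapsto(y'+E^2)/J^2$ lies above $M$ and touches it at $y$. Hence

$$M'(y)=J^{-2},\qquad M(y)-yM'(y)=E^2J^{-2}.$$

Both $J$ and $E^2$ are therefore continuous semialgebraic functions of $y$.

For large $y$, the number $t=\cos\varphi_y$ is the unique solution in $(1/(2J),1)$ of

$$(Jt-\tfrac12)^2=E^2(1-t^2).$$

Thus $t$ is semialgebraic in $y$. So is $\varphi_y=2(J-t)/\sqrt{1-t^2}$.

The function $\varphi_y$ is continuous, because $J(1,\cdot)$ is strictly monotone. It is positive and tends to zero, so its range contains an interval. An arc of the graph of the cosine is therefore semialgebraic, and some nonzero polynomial $P$ satisfies $P(\varphi,\cos\varphi)=0$ on an interval.

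By analyticity, this identity holds on $\mathbb R$. By periodicity, $P(\cdot,t)$ then has infinitely many roots for every $t\in[-1,1]$. This forces $P=0$, a contradiction. ∎

## Appendix D: Proof of Theorem 4

*Upper bound.* Let $a=\operatorname{prox}_{qF}(x)$ and $F(a)=r^2/2$. Then

$$F_q(x)\ge(1+q)F(a),\qquad F_q(a)\le\frac{F(a)}{1+q}. \tag{14}$$

The first inequality follows from (1). For the second, evaluate the minimum defining $F_q(a)$ at $\zeta(r/(1+q))$, where $\zeta$ is the curve constructed in Appendix A.

For $k\ge1$, write $r_k=\sqrt{2F(x_k)}$ and $g_k=(x_{k-1}-x_k)/q$. Inequalities (14) recover the estimate $r_k\ge(1+q)r_{k+1}$ of [4].

Let $z$ be the minimizer nearest to $x_{k-1}$. Expanding $|x_{k-1}-z|^2$ and using $\langle g_k,x_k-z\rangle\ge r_k^2/2$ gives

$$\delta(x_{k-1})^2\ge\delta(x_k)^2+qr_k^2+q^2|g_k|^2\ge\delta(x_k)^2+q(1+q)r_k^2.$$

Since $r_k\ge(1+q)^{N-k}r_N\ge(1+q)^{N-k}\delta(x_N)$, summation yields

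$$\delta(x_0)^2\ge\Big(1+q(1+q)\sum_{j=0}^{N-1}(1+q)^{2j}\Big)\delta(x_N)^2=\frac{1+(1+q)^{2N+1}}{2+q}\,\delta(x_N)^2.$$

This proves (13).

*Sharpness of $\sqrt2$.* Let $q<1/2$ and $r_k=(1-2q)^{k/2}$. For an orthonormal basis $u_1,\dots,u_N$ of $\mathbb R^N$, define

$$g_k=r_{N-1}u_N+\sum_{i=k}^{N-1}\sqrt{r_{i-1}^2-r_i^2}\;u_i,\qquad x_N=r_Nu_N,\qquad x_{k-1}=x_k+qg_k .$$

Then $\langle g_j,g_k\rangle=r_{k-1}^2$ for $j\le k$. Define a curve by $\zeta(s)=su_N$ on $[0,r_N]$, and by

$$\zeta(s)=x_k+\frac{s^2-r_k^2}{2r_{k-1}^2}\,g_k\qquad\text{on }[r_k,r_{k-1}],\quad 1\le k\le N.$$

It is continuous and $1$-Lipschitz, and $\zeta(r_k)=x_k$.

We check (4) for the triples $(x_j,g_j,r_j)$, $1\le j\le N$. The function $\ell_j(\zeta(s))-s^2/2$ vanishes at $s=r_j$. On $[0,r_N]$, its derivative is $r_{N-1}-s>0$. On $[r_k,r_{k-1}]$, its derivative is

$$s\left(\frac{\langle g_j,g_k\rangle}{r_{k-1}^2}-1\right),$$

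which is zero for $k\ge j$ and negative for $k<j$. The function is therefore nonpositive everywhere.

Theorem 1 with $Z=\{0\}$ now gives a convex PL function whose proximal iterates from $x_0$ are $x_1,\dots,x_N$. Since $\ell_k(x_N)=r_N^2/2$, we have

$$\langle g_k,x_k\rangle=\frac{r_k^2-r_N^2}2+r_{N-1}r_N\le\frac{r_k^2}2+r_{N-1}^2 .$$

Using $\sum_{k\ge1}r_{k-1}^2=1/(2q)$, we obtain

$$|x_0|^2=r_N^2+\sum_{k=1}^N\big(2q\langle g_k,x_k\rangle+q^2r_{k-1}^2\big)\le\frac12+(1+2qN)\,r_{N-1}^2 .$$

Let $q\to0$ with $qN\to\tau>0$. Then $(1+q)^Nr_N\to1$, and

$$\liminf\ \frac{(1+q)^N\delta(x_N)}{\delta(x_0)}\ge\Big(\frac12+(1+2\tau)e^{-2\tau}\Big)^{-1/2}.$$

The right-hand side tends to $\sqrt2$ as $\tau\to\infty$. The statements for gradient descent follow from the equivalence in Section 2. ∎
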